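# Minimax regret degrees of belief in a point null hypothesis against one-sided alternatives

Claude

*Autonomous unpublished manuscript*

P-values and posterior probabilities can be compared by treating both as estimators of the truth value of a hypothesis. Salomé [6] made this comparison among weakly unbiased procedures, under squared error loss. The minimax regret procedure was described there as very hard to find, and a substitute was computed instead. Here the problem is solved for three of the four examples in [6]. For a normal mean, and for a $\chi^2$ scale parameter with any number of degrees of freedom, the least favorable prior has exactly two atoms. The solution is then a multiple of a logistic function, possibly truncated at 1. For a shifted $\chi^2_2$ variable the solution has a closed form, with regret $s^*\approx0.0687$. This number is the sharp upper bound for all problems with a continuous null distribution and monotone likelihood ratios.

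## 1 Introduction

A real random variable $X$ with law $P_\theta$ is used to discuss $H_0:\theta=\theta_0$ against $\theta>\theta_0$. The problem will be called *monotone* if every $P_\theta$ has a nondecreasing density $L_\theta$ with respect to $P_{\theta_0}$. This is assumed throughout. Probability and expectation under $H_0$ are written $P_0$ and $\mathbb E_0$.

A procedure is a measurable function $\alpha$ with values in $[0,1]$. Procedures that agree $P_0$-a.s. are identified. The risk of $\alpha$ is $\mathbb E_0(1-\alpha)^2$ at $\theta_0$ and $\mathbb E_\theta\alpha^2$ elsewhere. Put
$$\mathcal D_0=\{\alpha:\mathbb E_0\alpha=\tfrac12\},\qquad \mathcal D_w=\{\alpha\in\mathcal D_0:\mathbb E_\theta\alpha\le\tfrac12\ \text{ for all }\theta\}.$$
The members of $\mathcal D_w$ are called weakly unbiased. On $\mathcal D_0$ the risk equals $R(\theta,\alpha)=\mathbb E_\theta\alpha^2$ for all $\theta$, including $\theta_0$. The regret and the minimax regret are
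$$S(\theta,\alpha)=R(\theta,\alpha)-\min_{\tilde\alpha\in\mathcal D_w}R(\theta,\tilde\alpha),\qquad s=\inf_{\alpha\in\mathcal D_w}\sup_\theta S(\theta,\alpha).$$
A procedure attaining $s$ is called MR. The examples of [6] are:

- **Problem 1:** $X\sim\theta\chi^2_v$, with $\theta_0=1$.
- **Problem 2:** $X\sim\chi^2_{v,\theta}$ (noncentral), with $\theta_0=0$.
- **Problem 3:** $X\sim\theta+\chi^2_v$, with $\theta_0=0$ (monotone for $v\ge2$).
- **The normal problem:** $X\sim\mathcal N(\theta,1)$, with $\theta_0=0$.

Estimation of the truth value goes back to Schaafsma et al. [7] and Hwang et al. [3]. In [6] the maximum regret is minimized numerically, and only over procedures that have minimum risk at some $\theta$. The result is called the MRSMR procedure. The question is how far it can be improved. No earlier exact solution of the MR problem is known to the present author.

Related work uses other criteria. The calibration of Sellke–Bayarri–Berger [8] bounds a Bayes factor. Wadekar–Soloff [9] bound the quadratic regret of a calibration learned from many P-values. The closest analogue of Theorem 3.2 below is due to Kitagawa–Lee–Qiu [5], who obtain a logistic rule from a symmetric two-point prior in a problem of treatment choice. The present problems have no such symmetry, and their envelope risk is in general defined only implicitly. The main step is a log-concavity property of the derivative of this envelope (Lemma 3.1).

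## 2 Bayes procedures

For a probability density $f$ with respect to $P_0$, let
$$\rho(f)=\inf_{\alpha\in\mathcal D_0}\mathbb E_0f\alpha^2 .$$
The functional $\rho$ is concave, and $|\rho(f)-\rho(g)|\le\mathbb E_0|f-g|$. The next lemma is a version of Theorem 2.3 in [6].

**Lemma 2.1** *Suppose that $P_0(f=0)<\frac12$. There is a unique $c>0$ with $\alpha_f=(c/f)\wedge1\in\mathcal D_0$. This procedure attains $\rho(f)$, and*
$$\mathbb E_0f\alpha^2-\rho(f)\ge\mathbb E_0f(\alpha-\alpha_f)^2\qquad(\alpha\in\mathcal D_0).\tag{2.1}$$

**Proof.** As a function of $c$, the mean of $(c/f)\wedge1$ increases continuously from $P_0(f=0)$ to 1, strictly so while it is below 1. This determines $c$. Now integrate
$$f\alpha^2-f\alpha_f^2-2c(\alpha-\alpha_f)=f(\alpha-\alpha_f)^2+2(c-f\alpha_f)(\alpha_f-\alpha).$$
The last term vanishes where $\alpha_f<1$ and is nonnegative where $\alpha_f=1$. ∎

If $P_0(f=0)\ge\frac12$, a multiple of $1_{\{f=0\}}$ attains $\rho(f)=0$. In either case a nondecreasing $f$ has a nonincreasing minimizer. By Chebyshev's covariance inequality, nonincreasing members of $\mathcal D_0$ are weakly unbiased. Hence the envelope risk is $\rho(L_\theta)$.

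A prior will be called least favorable if its minimum Bayes regret equals the minimax regret.

**Lemma 2.2** *Let $\nu$ be a prior with $m=\int L_\theta\,\nu(d\theta)>0$ a.s. Suppose that $S(\theta,\alpha_m)\le\sigma$ for all $\theta$, with equality $\nu$-a.e. Then*
$$\sup_\theta S(\theta,\alpha)\ge\sigma+\mathbb E_0m(\alpha-\alpha_m)^2\qquad(\alpha\in\mathcal D_0).$$
*Thus $s=\sigma$, the prior $\nu$ is least favorable, and $\alpha_m$ is the unique MR procedure.*

**Proof.** One has $\int S(\theta,\alpha)\,\nu(d\theta)-\sigma=\mathbb E_0m\alpha^2-\rho(m)$. Apply (2.1). ∎

## 3 Optimal procedures

The first result gives a transformation $Q=\psi(P)$ that does not depend on the family of alternatives. Let $s^*$ be the solution of
$$\sqrt{3+4s}-\arctan\sqrt{3+4s}+\arctan\sqrt s=1.\tag{3.1}$$
The left side is increasing. It is below 1 at $s=0$ and above 1 at $s=\frac14$. Numerically, $s^*\approx0.0687$. Define
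$$\psi^*(p)=\sqrt{s^*+\Big(1-\frac1{4p^2}\Big)_+},\qquad 0<p\le1 .$$

**Theorem 3.1** *Consider a monotone problem with continuous null distribution function $F_0$, and let $P=1-F_0(X)$. Then $\psi^*(P)$ is weakly unbiased and its regret never exceeds $s^*$.*

**Proof.** The function $\psi^*$ is nondecreasing and smaller than 1. With $u=2p\psi^*(p)$, a primitive of $\psi^*$ on $[\frac12,1]$ is $\frac12(u-\arctan u)$. So (3.1) says that $\int_0^1\psi^*=\frac12$, which gives weak unbiasedness.

Since $X$ is a.s. a function of $P$, one may take $P$ as the observation. It is uniform under $H_0$ and has a nonincreasing density $f$ under each alternative.

First let $f_t=t^{-1}1_{(0,t)}$, where $0<t\le1$. Section 2 gives $\rho(f_t)=(1-\frac1{2t})_+^2$, and integration gives
$$\int_0^1f_t\psi^{*2}=s^*+\rho(f_t).\tag{3.2}$$
By Khinchine's representation, every nonincreasing density on $(0,1)$ is a mixture $f=\int f_t\,\mu(dt)$. Concavity of $\rho$ yields
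$$\int_0^1f\psi^{*2}=s^*+\int\rho(f_t)\,\mu(dt)\le s^*+\rho(f).\qquad∎$$

Theorem 4.2 will show that $s^*$ cannot be lowered.

Next, the normal problem and Problem 1 are written in a common form. The observation $Y$ has Lebesgue density $p_\eta(y)\propto e^{\eta y}p_0(y)$, where $0\le\eta<\bar\eta$ and $H_0$ is $\eta=0$. Its distribution function satisfies
$$-\partial_\eta F_\eta(y)=k(\eta)\,\tau(y)\,e^{\eta y}p_0(y).\tag{3.3}$$
The ingredients are as follows, with $a=v/2$.

| | $Y$ | $\eta$ | $\bar\eta$ | $p_0$ | $k(\eta)$ | $\tau(y)$ |
|---|---|---|---|---|---|---|
| Normal | $X$ | $\theta$ | $\infty$ | $\mathcal N(0,1)$ | $e^{-\eta^2/2}$ | $1$ |
| Problem 1 | $X/2$ | $1-1/\theta$ | $1$ | Gamma$(a)$ | $(1-\eta)^{a-1}$ | $y$ |

Derivatives with respect to $\eta$ are marked by a prime.

For a nonincreasing $\alpha$, let $\mu_\alpha$ be the Stieltjes measure of $-\alpha^2$. Then $R(\eta,\alpha)=\alpha(\infty)^2+\int F_\eta\,d\mu_\alpha$. By (3.3),
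$$R'(\eta,\alpha)=-k(\eta)K_\alpha(\eta),\qquad K_\alpha(\eta)=\int e^{\eta y}\tau(y)p_0(y)\,\mu_\alpha(dy).$$

For $\eta>0$ the envelope risk $\rho(\eta):=\rho(L_\eta)$ is attained by
$$\alpha_\eta(y)=e^{-\eta(y-z)}\wedge1,$$
where the continuous function $z=z(\eta)$ is determined by $\mathbb E_0\alpha_\eta=\frac12$. Optimality gives
$$R(\tilde\eta,\alpha_{\tilde\eta})-R(\eta,\alpha_{\tilde\eta})\le\rho(\tilde\eta)-\rho(\eta)\le R(\tilde\eta,\alpha_\eta)-R(\eta,\alpha_\eta).$$
Moreover, $R'(\eta,\alpha)=\mathbb E_0\alpha^2L'_\eta$ is jointly continuous in $(\eta,\alpha)$ when procedures converge pointwise. It follows that $\rho'=-kJ$, where
$$J(\eta)=K_{\alpha_\eta}(\eta)=2\eta e^{2\eta z}\int_z^\infty e^{-\eta y}\tau(y)p_0(y)\,dy .$$
Consequently,
$$S'(\eta,\alpha)=k(\eta)\{J(\eta)-K_\alpha(\eta)\}.\tag{3.4}$$

**Lemma 3.1** *In the normal problem, and in Problem 1 for every $v>0$, the function $\log J$ is strictly concave on $(0,\bar\eta)$.*

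The proof is given in Section 4. The lemma makes it possible to count sign changes, in the spirit of Karlin [4].

**Theorem 3.2** *Consider the normal problem, or Problem 1 with any $v>0$. There is exactly one triple $(A,B,\vartheta)$, with $A,B>0$ and $0<\vartheta<\bar\eta$, for which*
$$\alpha^*(y)=\frac1{A+Be^{\vartheta y}}\wedge1$$
*satisfies*
$$\mathbb E_0\alpha^*=\tfrac12,\qquad S(0,\alpha^*)=S(\vartheta,\alpha^*),\qquad S'(\vartheta,\alpha^*)=0.\tag{3.5}$$
*This $\alpha^*$ is the unique MR procedure, and the minimax regret is its variance under $H_0$. The least favorable prior is unique and has support $\{0,\vartheta\}$. The MRSMR procedure has strictly larger maximum regret.*

**Proof.** (i) *Existence.* For $u=(w,\vartheta)\in[0,1]\times(0,\bar\eta)$, put
$$\mathcal S(u,\alpha)=wS(0,\alpha)+(1-w)S(\vartheta,\alpha),\qquad G(u)=\min_{\alpha\in\mathcal D_0}\mathcal S(u,\alpha).$$
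The unique minimizer is $\alpha^u=\alpha_m$, with $m=w+(1-w)L_\vartheta$. Both $\alpha^u$ and $G(u)$ depend continuously on $u$. The function $G$ vanishes for $w\in\{0,1\}$. It is positive otherwise, because $\alpha_\vartheta\not\equiv\frac12$.

At both ends of the range of $\vartheta$, $G$ tends to 0 uniformly in $w$. For $\vartheta\to0$ this is seen by taking $\alpha\equiv\frac12$. For $\vartheta\to\bar\eta$, take $\alpha=1_{\{y\le N\}}/(2F_0(N))$. Its regret at 0 is arbitrarily small for large $N$, and its risk at $\vartheta$ tends to 0. Hence $G$ attains its maximum at an interior point $u$.

For every $\tilde u$,
$$\mathcal S(\tilde u,\alpha^{\tilde u})=G(\tilde u)\le G(u)\le\mathcal S(u,\alpha^{\tilde u}).$$
Let $\tilde u\to u$ along a line and use the mean value theorem. Every directional derivative of $\mathcal S(\cdot,\alpha^u)$ at $u$ is then nonpositive, so the gradient vanishes. This gives (3.5) for $\alpha^u$, which has the required form.

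(ii) *Optimality.* Let $\alpha^*$ be any solution of (3.5) of the stated form. By Hölder's inequality, $\log K_{\alpha^*}$ is convex. By Lemma 3.1, $\log J-\log K_{\alpha^*}$ is therefore strictly concave. By (3.4), it has the sign of $S'(\cdot,\alpha^*)$.

It vanishes at $\vartheta$ and, by Rolle's theorem, at some $\eta_1\in(0,\vartheta)$. So the regret decreases strictly on $(0,\eta_1)$, increases strictly on $(\eta_1,\vartheta)$, and decreases strictly after $\vartheta$. Its maximum is attained exactly at 0 and $\vartheta$.

Since $A+Be^{\vartheta y}$ is proportional to $w+(1-w)L_\vartheta(y)$ for some $w\in(0,1)$, Lemma 2.2 applies. The minimax regret is $S(0,\alpha^*)=\mathbb E_0\alpha^{*2}-\frac14$.

(iii) *Uniqueness.* The MR procedure is unique, and its values for large $y$ determine $(A,B,\vartheta)$. Any least favorable prior is carried by the points of maximum regret and has $\alpha^*$ as its Bayes procedure. This fixes its support and its weights. Finally, $A,B>0$ implies that $\alpha^*$ is neither constant nor one of the $\alpha_\eta$. ∎

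## 4 The normal problem and the $\chi^2$-problems

Some facts about truncated distributions will be needed. Let $T$ be a variable with a smooth log-concave density, conditioned to exceed $t$. Write $h$ for the density of $T$ at $t$, $M$ for its mean, $V$ for its variance, and $r=M-t$. From $\partial_t\mathbb Eg(T)=h\{\mathbb Eg(T)-g(t)\}$ one obtains
$$M_t=hr,\qquad V_t=h(V-r^2),\tag{4.1}$$
where the subscript denotes differentiation.

A nonnegative variable with increasing failure rate has coefficient of variation at most 1 (Barlow–Proschan [1]). A centered log-concave variable $Z$ satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$ (Bubeck–Eldan [2, Lemma 2]). Hence
$$V\le r^2,\qquad V_t\le0,\qquad \mathbb E(T-M)^3\le2rV.\tag{4.2}$$

Whenever $z$ is interior to the sample space, it is a smooth function of $\eta$. Differentiating $\mathbb E_0\alpha_\eta=\frac12$ then gives
$$(\eta z)'=\frac{\int_z^\infty ye^{-\eta y}p_0(y)\,dy}{\int_z^\infty e^{-\eta y}p_0(y)\,dy}.\tag{4.3}$$

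### The normal problem

**Proof of Lemma 3.1, normal case.** Let $T$ be standard normal, conditioned to exceed $t=z+\eta$. Then $M=h$ and $V=1-hr$. By (4.3), $(\eta z)'=h-\eta$, so that $t'=1+r/\eta$. Since
$$J=2\eta e^{2\eta z+\eta^2/2}\{1-\Phi(t)\},$$
one finds
$$(\log J)'=\frac1\eta+2(h-\eta)+\eta-h\Big(1+\frac r\eta\Big)=\frac V\eta+h-\eta .$$
A second differentiation, using (4.1), gives
$$\eta^2(\log J)''=-V(1+\eta^2-\eta h)+rV_t .$$
Now $\Phi(z)<\mathbb E_0\alpha_\eta=\frac12$, so $t<\eta$. The normal hazard rate is increasing, and the usual bound on Mills' ratio gives $h(t)<h(\eta)<\eta+1/\eta$. Together with $V_t\le0$, this makes the right side negative. ∎

In [6] it is noted that Bayes procedures within $\mathcal D_w$ are in general inadmissible. That does not happen here. Write $\alpha_N$ and $s_N$ for the MR procedure and the minimax regret of the normal problem.

**Theorem 4.1** *In the normal problem $A>1$. Hence $\alpha_N(x)=1/(A+Be^{\vartheta x})$, without truncation. This procedure is admissible among all procedures.*

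**Proof.** Let $w$ be the least favorable mass at 0. Keep $\vartheta$ fixed and put
$$D(\omega)=S(0,\alpha^{(\omega,\vartheta)})-S(\vartheta,\alpha^{(\omega,\vartheta)}).$$
This is a supergradient of the concave function $G(\cdot,\vartheta)$, so it is nonincreasing. Also $D(w)=0$.

By symmetry, $\pi(y)=1/(1+e^{\vartheta y})$ lies in $\mathcal D_0$. It equals $\alpha^{(\omega_1,\vartheta)}$, where $\omega_1/(1-\omega_1)=q:=e^{-\vartheta^2/2}$. It will be shown that $D(\omega_1)>0$.

Put $\gamma=\mathbb E_0\tanh^2(\vartheta Y/2)$. Then
$$S(0,\pi)=\frac\gamma4,\qquad R(\vartheta,\pi)=q\,\mathbb E_0\pi(1-\pi)=\frac{q(1-\gamma)}4.$$
Cauchy–Schwarz gives $\rho(\vartheta)\ge1/(4\mathbb E_0L_\vartheta^{-1})=q^2/4$. With $\lambda=\vartheta^2/4$, it thus suffices to prove
$$\gamma>\frac{q(1-q)}{1+q}=e^{-2\lambda}\tanh\lambda .$$
Integration by parts gives $\mathbb E_0Y\tanh(\vartheta Y/2)=\frac\vartheta2(1-\gamma)$, whence $\gamma\ge\lambda(1-\gamma)^2$. If $\gamma\le\lambda e^{-2\lambda}$, then $1-\gamma>e^{-\lambda}$ and therefore $\gamma>\lambda e^{-2\lambda}$, a contradiction. So $\gamma>\lambda e^{-2\lambda}>e^{-2\lambda}\tanh\lambda$.

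It follows that $w>\omega_1$, that is, $B<A$. If $A\le1$, then $\alpha_N>\pi$ everywhere, although both have null mean $\frac12$. Hence $A>1$.

Finally, suppose that the risk of a procedure $\alpha$ nowhere exceeds that of $\alpha_N$. Letting $\theta\downarrow0$ shows that also $\mathbb E_0\alpha^2\le\mathbb E_0\alpha_N^2$. So $\alpha$ is at least as good as $\alpha_N$ for the functional
$$\mathbb E_0\{(1-\alpha)^2+(A-1+Be^{\vartheta Y})\alpha^2\}.$$
The unique pointwise minimizer of the integrand is $\alpha_N$. Hence $\alpha=\alpha_N$. ∎

### Problem 1

Here a bound on the truncation point $z$ is needed first. The sign argument is of the kind used by Van Zwet [10] to compare mean and median.

**Lemma 4.1** *If $b=a-1>0$, then $z(\eta)\le b$ for $0<\eta<1$.*

**Proof.** Let $\xi$ be an independent standard exponential variable. Then $\mathbb E_0\alpha_\eta=P_0(Y\le z+\xi/\eta)$. It therefore suffices to show that $P_0(Y\le b+\xi)\ge\frac12$.

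Write $Y=U+\tilde\xi$, where $U\sim\text{Gamma}(b)$ and $\tilde\xi$ is another independent standard exponential variable. Since $\tilde\xi-\xi$ has the Laplace distribution,
$$P_0(Y\le b+\xi)-\tfrac12=\tfrac12\int_0^\infty e^{-x}d(x)\,dx,\qquad d(x)=P(U<b-x)-P(U>b+x).$$
Here $\int_0^\infty d(x)\,dx=\mathbb E(b-U)=0$.

The derivative of $d$ is positive for $x>b$. On $(0,b)$ it has the sign of
$$(b-1)\log\frac{b+x}{b-x}-2x .$$
This expression is negative if $b\le1$. If $b>1$, it is convex and starts at 0 with negative slope. So $d$ first decreases and then increases to 0.

Hence $d\ge0$ up to some point $x_0$, and $d\le0$ afterwards. It follows that
$$\int_0^\infty e^{-x}d(x)\,dx=\int_0^\infty(e^{-x}-e^{-x_0})d(x)\,dx\ge0.\qquad∎$$

**Proof of Lemma 3.1, Problem 1.** Put $\beta=1+\eta$. If $\beta^a\le2$, then $\alpha_\eta(y)=\frac12\beta^ae^{-\eta y}$ and $J=\frac a2\eta\beta^{a-1}$. In this range
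$$(\log J)'=\frac a\beta+\frac1{\eta\beta},\qquad(\log J)''=-\frac1{\eta^2}+\frac{1-a}{\beta^2}<0.\tag{4.4}$$

Now let $\beta^a>2$, so that $z>0$ and $b=a-1>0$. Let $T$ be Gamma$(a)$, conditioned to exceed $t=\beta z$. Integration by parts gives
$$M=a+th,\qquad V=M-thr,\qquad \mathbb E\Big(1-\frac bT\Big)=h,\qquad \mathbb E\Big[(T-t)\Big(1-\frac bT\Big)\Big]=1.\tag{4.5}$$
By (4.3), $(\eta z)'=M/\beta$, and hence $t'=(r+\eta M)/(\eta\beta)$.

Up to a constant factor, $J$ equals $\eta e^{2\eta z}\beta^{-a-1}\int_t^\infty u^ae^{-u}du$. With $W=V/M$, therefore,
$$(\log J)'=\frac1\eta+\frac{2M-a-1}\beta-\frac{th}M\,t'=\frac M\beta+\frac W{\eta\beta}.$$
As $t\downarrow0$ this agrees with (4.4), so $(\log J)'$ is continuous where the two ranges meet. Differentiating again,
$$(\eta\beta)^2(\log J)''=-M\eta^2-W(1+2\eta)+(\eta hr+W_t)(r+\eta M).$$
By (4.1) and (4.2), $MW_t=h(V-r^2)-Whr<0$. Substituting this in the coefficient of $\eta$ gives
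$$(\eta\beta)^2(\log J)''=rW_t-\eta W\Big(\Lambda\eta-H+3+\frac1\eta\Big),\tag{4.6}$$
where
$$\Lambda=\frac{M^2(1-hr)}V,\qquad H=M-b=th+1 .$$
It remains to show that the bracket in (4.6) is positive. Two bounds are used.

First, the last two identities in (4.5) give
$$1-hr=\operatorname{Cov}\Big(T,1-\frac bT\Big)=\frac bM\,\mathbb E\frac{(T-M)^2}T .$$
In particular $hr\le1$, so that $rH\le t+r=M$. By Cauchy–Schwarz and (4.2),
$$\mathbb E\frac{(T-M)^2}T\ge\frac{V^2}{\mathbb E[T(T-M)^2]}\ge\frac V{M+2r}.$$
Therefore
$$\Lambda\ge\frac{bM}{M+2r}\ge\frac{bH}{H+2}.\tag{4.7}$$

Second, $t\le\beta b$ by Lemma 4.1, and $M$ increases with $t$. At the truncation point $\beta b$ one has $1-b/T\ge\eta/\beta$. The last identity in (4.5) then shows that the mean excess at that point is at most $\beta/\eta$. Thus $M\le\beta b+\beta/\eta$, or equivalently
$$b\eta\ge H-1-\frac1\eta.\tag{4.8}$$

Combining (4.7) and (4.8),
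$$\Lambda\eta\ge\frac{H(H-1)}{H+2}-\frac1\eta=H-3-\frac1\eta+\frac6{H+2}.$$
So the bracket in (4.6) is positive, and $(\log J)''<0$. ∎

The proof of Theorem 3.2 is now complete.

### Problem 3

For $v=2$ this problem attains the bound of Theorem 3.1.

**Theorem 4.2** *In Problem 3 with $v=2$ the minimax regret is $s^*$. The unique MR procedure is*
$$\psi^*(e^{-x/2})=\sqrt{s^*+(1-\tfrac14e^x)_+}\,.$$

**Proof.** The P-value $e^{-X/2}$ has density $f_t$, where $t=e^{-\theta/2}$ ranges over $(0,1]$. By (3.2), the regret of $\psi^*$ equals $s^*$ for all $\theta$.

Choose $c$ such that $m=c/\psi^*$ integrates to 1. This density is positive and nonincreasing, so it equals $\int f_t\,\nu(dt)$ for some prior $\nu$. By construction $\alpha_m=\psi^*$. Apply Lemma 2.2. ∎

The next result shows that the bound $s^*$ remains sharp among exponential families, and that Theorem 3.2 does not extend to all of them.

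**Theorem 4.3** *Consider the exponential family with densities proportional to $\exp(-\theta p^N)$ on $(0,1)$, with $\theta\ge\theta_0=0$. As $N\to\infty$, its minimax regret tends to $s^*$. For each $j$, and all sufficiently large $N$, no prior supported on at most $j$ points is least favorable.*

**Proof.** The problem is monotone in $-p$. Let
$$\delta_N=\int_0^\infty|e^{-u^N}-1_{\{u<1\}}|\,du,$$
which tends to 0. The density with parameter $\theta$ is within $2\delta_N$ of $f_t$ in $L^1$, where $t=\theta^{-1/N}\wedge1$. The corresponding regrets of any $\alpha\in\mathcal D_0$ differ by at most $4\delta_N$. The lower bound in Theorem 4.2 holds on all of $\mathcal D_0$. Together with Theorem 3.1, it places the minimax regret in $[s^*-4\delta_N,s^*]$.

Suppose that a prior on at most $j$ points is least favorable for infinitely many $N$. Its image in Problem 3 has minimum Bayes regret at least $s^*-8\delta_N$. Let $m_N$ be the corresponding mixture of the $f_t$. By (3.2) and (2.1), for large $N$,
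$$\rho(m_N)\ge s^*-8\delta_N>0,\qquad\int_0^1m_N(\psi^*-\alpha_{m_N})^2\le8\delta_N .$$
The procedure equal to $\frac16$ on $(0,\frac35)$ and to 1 elsewhere shows that $\rho(m_N)\le\frac1{36}+\frac25m_N(\frac35)$. Since $s^*>\frac1{36}$, the $m_N$ stay bounded away from 0 on $(\frac12,\frac35)$.

On this interval $\psi^*$ is therefore an $L^2$ limit of step functions with at most $j$ jumps. That is impossible, because its derivative there is bounded below by a positive constant. ∎

### Problem 2 and large $v$

Problem 2 is not solved here for fixed $v$, nor is Problem 3 for $v\ne2$. As noted in [6], the alternatives of Problem 1 are mixtures of those of Problem 2. By concavity of $\rho$ and Theorem 3.1, the minimax regret of Problem 2 therefore lies between that of Problem 1 and $s^*$. For large $v$ all three problems have the same solution in the limit.

**Theorem 4.4** *Consider monotone problems with observations $Z_n$ that increase stochastically in $\eta\in[0,\bar\eta_n)$, where $\bar\eta_n\to\infty$. Suppose that the law of $Z_n$ under $\eta_n$ tends to $\mathcal N(\eta,1)$ whenever $\eta_n\to\eta<\infty$. Then the minimax regret tends to $s_N$. For large $n$ the procedure*
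$$\hat\alpha_n=\frac{\alpha_N(Z_n)}{2\,\mathbb E_0\alpha_N(Z_n)}$$
*is weakly unbiased, and its maximum regret also tends to $s_N$.*

**Proof.** Let $\eta_n\to\eta$. By monotonicity, $L_{n,\eta_n}(x)$ lies between the ratios of alternative to null probability of $(x-\delta,x]$ and of $(x,x+\delta]$. So it converges to $L_\eta(x)=e^{\eta x-\eta^2/2}$, and the convergence is locally uniform. For fixed $w\in[0,1]$, the null law of $m_n=w+(1-w)L_{n,\eta_n}$ thus tends to that of $m=w+(1-w)L_\eta$.

It will be shown that $\rho(m_n)\to\rho(m)$, each computed in its own problem. Let $c$ be the constant of Lemma 2.1 for $m$. Then
$$\rho(m_n)\ge c+\mathbb E_0\min_{0\le u\le1}(m_nu^2-2cu)\longrightarrow\rho(m),$$
because the integrand is a bounded continuous function of $m_n$. For $\tilde c>c$, the procedure $(\tilde c/m_n)\wedge1$ eventually has null mean above $\frac12$, so it can be scaled down into $\mathcal D_0$. Hence $\limsup\rho(m_n)\le\mathbb E_0\min(m,\tilde c^2/m)$. This bound tends to $\rho(m)$ as $\tilde c\downarrow c$.

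Applied to the prior of Theorem 3.2 and to its two atoms, this convergence shows that the lower limit of the minimax regret is at least $s_N$.

Since $A>1$, one has $\hat\alpha_n\le1$ for large $n$, and then $\hat\alpha_n\in\mathcal D_w$. If $\eta_n\to\eta<\infty$, its regret at $\eta_n$ tends to $S(\eta,\alpha_N)\le s_N$. If $\eta_n\to\infty$, stochastic ordering bounds the upper limit of its risk by $R(\eta,\alpha_N)$ for every $\eta$, so the risk tends to 0. Passing to subsequences completes the proof. ∎

By the central limit theorem, Theorem 4.4 covers Problems 1, 2 and 3 with $Z_v=(X-v)/\sqrt{2v}$. It also covers standardized sums of samples from a nondegenerate one-parameter natural exponential family, with $\theta_0$ interior to the natural parameter space.

### Recapitulation

Solving (3.5) numerically gives
$$\alpha_N(x)\approx\frac1{1.34+0.50\,e^{1.45x}}$$
in the normal problem, and
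$$\alpha^*\approx\frac1{1.39+0.26\,P^{-0.79}}$$
in Problem 1 with $v=2$. These decimals and those in the table are approximations without certified error bounds. No proof depends on them.

| | Max. regret, P-value | Max. regret, MRSMR | Minimax regret | MR belief at $P=0.05$ | at $P=0.01$ | at $P=0.001$ |
|---|---|---|---|---|---|---|
| Problem 1, $v=2$ | 0.083 | 0.0148 | 0.0135 | 0.24 | 0.09 | 0.02 |
| Normal | 0.083 | 0.041 | 0.0326 | 0.15 | 0.06 | 0.02 |
| Problem 3, $v=2$ | 0.093 | 0.095 | 0.0687 | 0.26 | 0.26 | 0.26 |

Table 4.1

In Problem 3 the regret of the P-value is $t^2/3-(1-\frac1{2t})_+^2$. At $t=\frac35$ this equals $\frac{83}{900}>\frac1{12}$. Its maximum is therefore not attained at $\theta_0$, contrary to the closing discussion in [6].

In these three problems the maximum regret of the MRSMR procedure can be lowered by roughly 8, 20 and 28 percent, and no weakly unbiased procedure does better. If the problem is known only to be monotone, with a continuous null distribution, the best possible guarantee is $s^*$. The only transformation of the P-value that provides it is $\psi^*$, which never assigns less than $\sqrt{s^*}\approx0.26$ to the hypothesis.
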